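# LINEAR PROGRAMMING PROBLEMS REQUIRING NEARLY THE LARGEST POSSIBLE NUMBER OF ITERATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider nondegenerate linear programming problems whose bounded feasible regions are given by $m$ equations in $n$ nonnegative variables, where $0<m\le n-2$. The Upper Bound Theorem gives the greatest possible number $U$ of feasible vertices. For every such $m$ and $n$, a problem is constructed in which the simplex algorithm, with Dantzig's pivot rule and a suitable initial vertex, takes at least $Ue^{-C(\log n)^3}$ iterations, $C$ being an absolute constant. It is also shown that the logarithm of the maximum number of iterations is asymptotic to $\log U$, uniformly in $m$. For $n=2m$ the maximum is $(3\sqrt3/2)^{m-o(m)}$, as against $2^m-1$ for the Klee–Minty cubes. For fixed $m$ it is of exact order $n^m$.

## INTRODUCTION

On a nondegenerate problem the simplex algorithm never returns to a vertex, so a bound on the number of vertices is a bound on the number of iterations. We ask how much is lost in this estimate when the algorithm uses Dantzig's rule, which selects the variable of most negative reduced cost. Write $d=n-m$. By McMullen's Upper Bound Theorem [8], a $d$-polytope with $n$ facets has at most
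$$U(m,d)=\binom{m+\lfloor d/2\rfloor}{m}+\binom{m+\lceil d/2\rceil-1}{m}$$
vertices.

Klee [6] found problems requiring $m(d-1)+1$ iterations and conjectured that none require more. Klee and Minty [7] refuted this with $2^m-1$ iterations for $n=2m$, and obtained the correct order $n^{\lfloor d/2\rfloor}$ for fixed $d$. Amenta and Ziegler [2] unified these and later examples as deformed products. These are the closest earlier results known to us. A product of polygons, however, has at most $(2n/d)^{d/2}$ vertices. For $n=2m$ this is $2^m$, while $U$ grows like $(2.598\ldots)^m$. For arbitrary monotone paths, with no pivot rule imposed, a path through $U$ vertices exists when $m\le2$ (Gärtner et al. [5]) or $d\le4$ (Pfeifle [9]), but not when $m=3$ and $d=6$ (Pfeifle and Ziegler [10]).

This note shows that, for all $m\ge1$ and $d\ge2$, Dantzig's rule itself can come within a factor $e^{O(\log^3n)}$ of $U$. The factor is $e^{O(\log^2n)}$ when $m$ and $d$ are comparable, and it is bounded when either is fixed.

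The main construction has two parts. First, a family of auxiliary inequalities guides the algorithm through the vertices of a polyhedron of dual cyclic type. These inequalities are too numerous to be added to the problem. They are therefore merged with the constraints of a smaller problem, which the algorithm is made to solve afresh many times along the way. Each merged constraint serves alternately in its two roles.

## I. SIMPLEX PATHS WITHOUT COORDINATES

We adapt the language of [6]. For $m\ge1$ and $d\ge2$, a *system of type* $(m,d)$ consists of $m+d$ affine forms on a $d$-dimensional flat, called *variables*, and another affine form $\varphi$, the *objective*, which is to be minimized. Its *polyhedron* is the set where all variables are nonnegative.

A point $v$ of the polyhedron is a *regular vertex* if exactly $d$ variables vanish there and these form an affine coordinate system. They are the *nonbasic* variables at $v$. Every affine form $h$ then has a unique expression $h=h(v)+\sum h_\xi\,\xi$ in the nonbasic variables, and $h_\xi$ is the *slope* of $\xi$ for $h$. A variable is *steepest* if its slope is negative and strictly less than all the others. Two regular vertices are *adjacent* if they share $d-1$ nonbasic variables. In passing from the first to the second, the remaining nonbasic variable of the first *enters*.

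A *simplex path* is a sequence of successively adjacent regular vertices in which each entering variable is steepest for $\varphi$. Its *length* is the number of steps. Let $L(m,d)$ be the greatest length of a simplex path in a system of type $(m,d)$ with bounded polyhedron. A system containing a simplex path can always be made bounded, without affecting the path, by adding one variable: a large constant minus the sum of the others.

A system is *generic* if its polyhedron is bounded, every vertex is regular, the vertices have distinct objective values, and the slopes for $\varphi$ at each vertex are distinct and nonzero.

**LEMMA 1.** *The length $L(m,d)$ is attained in a generic system whose polytope has exactly $m+d$ facets, by a path ending at the minimum. Moreover $1\le L(m,d)<U(m,d)$, and $L$ is nondecreasing in each argument.*

*Proof.* Boundedness and the conditions defining a given simplex path survive small changes of the coefficients. We may therefore make the system generic. A variable that vanishes somewhere on the polytope then defines a facet, and the other variables may be deleted.

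Truncating the last vertex of the path, as in [6], adds one facet and merely shortens the last edge. This restores the required number of facets and also proves monotonicity in $m$. After another perturbation the system is generic, and the path can be continued to the minimum. The upper bound now follows from [8].

To increase $d$, introduce a new coordinate $u$ as a variable, replace one old variable $\xi$ by $\xi-u$, and add a large positive multiple of $u$ to $\varphi$. The old path persists in the facet $u=0$. Finally, a triangle gives $L(1,2)\ge1$. ∎

Suppose that the variables are divided into ordered classes. A path is *ranked* if, at each step, the entering variable is steepest within its own class and no variable of an earlier class has negative slope. The next lemma is the rescaling device of [7] and [2].

**LEMMA 2.** *A ranked path becomes a simplex path when the variables are multiplied by suitable positive constants.*

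*Proof.* Multiply the variables of the $j$th class by $W^j$. This divides their slopes by $W^j$, and any sufficiently large $W$ will do. ∎

For a vertex $v$ of a generic system, a *return form* is a positive combination $\rho$ of the variables nonbasic at $v$ such that the system with objective $\rho$ is also generic. Almost every positive combination qualifies. From any vertex there is a simplex path for $\rho$ leading to $v$.

## II. THE CONSTRUCTION

A *tour* of type $(m',d')$ consists of $m'+d'$ variables on a $d'$-dimensional flat, a sequence $v_0,v_1,\dots$ of finitely many successively adjacent regular vertices, and affine forms $h_0,\dots,h_f$, subject to the following conditions.

- **(T1)** At each $v_j$ one of the forms, the *leading form*, is strictly larger than the others.
- **(T2)** The variable entering at $v_j$ is steepest for the form leading at $v_j$.
- **(T3)** The form leading at $v_{j+1}$ is smaller at $v_{j+1}$ than at $v_j$.
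- **(T4)** The form $h_0$ does not lead at two consecutive vertices.

The vertices at which $h_0$ leads are the *halts*. The polyhedron of a tour need not be bounded. The point of the next lemma is that $f$ does not contribute to the size of the resulting system.

**LEMMA 3.** *If a tour of type $(m',d')$ has $f+1$ forms and $N$ halts, then for $m\ge f$,*
$$L(m+m'+5,\;d+d'+3)\ \ge\ N\,L(m,d).$$

*Proof.* Take a system and a path as in Lemma 1, and call this the inner system. Use as coordinates the variables $z=(z_1,\dots,z_d)$ that are nonbasic at its minimum. We may assume that $\varphi(z)=\sum c_jz_j$ with all $c_j>0$. The other variables are $\beta_i(1-M_i(z))$, $1\le i\le m$, with $\beta_i>0$ and $M_i$ linear. Put $M_0=0$.

Let $z^0$ be the initial vertex of the path. Take a return form for $z^0$, and replace each $\beta_i(1-M_i(z))$ in it by $\beta_i(\lambda-M_i(z))$. This gives a linear form $\rho(z,\lambda)$, which we scale so that $\rho(0,1)<1$.

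By adjoining very negative constant forms to the tour, assume $f=m$. By slightly changing the constant terms, assume that on each edge of the tour no two forms coincide and no three agree at a point.

*The new system.* Its coordinates are a point $v$ of the flat of the tour, the vector $z$, and three numbers $\alpha,\lambda,\theta$. Its objective is $\theta$. With positive constants $\varepsilon,\Gamma,\eta,K$, put $s=\lambda+\Gamma\varphi(z)$ and
$$\begin{aligned}
H_i&=h_i(v)+\varepsilon\alpha+K(M_i(z)-\lambda)\qquad(1\le i\le m),\\
G_1&=h_0(v)+3\varepsilon-4\varepsilon\alpha-K\lambda-K^3s,\\
G_2&=h_0(v)+2\varepsilon-4\varepsilon\alpha+\eta(\rho(z,\lambda)-\lambda),\\
G_3&=h_0(v)+\varepsilon-\varepsilon\alpha+\eta(s+\varphi(z)).
\end{aligned}$$
The variables fall into four classes, in this order:

1. $\theta-G_1,\ \theta-G_2,\ \theta-G_3$;
2. the $z_j$, and $Y_i=\beta_i(\theta-H_i)/K$ for $1\le i\le m$;
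3. $1-\lambda$;
4. the variables of the tour, and $\varepsilon^2\alpha,\ \varepsilon^2(1-\alpha),\ K^2s$.

The type is $(m+m'+4,\ d+d'+3)$. One more variable will ensure boundedness, so by Lemma 2 it suffices to find a ranked path of length at least $NL(m,d)$.

*Breakpoints.* Suppose that, along an edge in the coordinates other than $\theta$, the largest of the displayed forms changes from $G$ to $G'$, and that their derivatives along the edge satisfy $\dot G<\dot G'<0$. At the breakpoint both $\theta-G$ and $\theta-G'$ vanish, and
$$\theta=\pi(\theta-G)+\pi'(\theta-G')+(\pi G+\pi'G'),\qquad \pi=\frac{\dot G'}{\dot G'-\dot G}<0,\quad \pi'=1-\pi>0. \tag{1}$$
The last parenthesis is constant along the edge, so (1) displays the slopes. If the variable proportional to $\theta-G$ enters, motion along the edge continues with $\theta=G'$. The ranking forces this choice whenever $G$ is one of $G_1,G_2,G_3$.

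*The constants.* They are chosen in the following order.

- Take $\varepsilon$ so small that shifting the $h_i$ by constants of size at most $3\varepsilon$ preserves the leading forms and the general position on the edges. Require also that $1/\varepsilon$ exceed the absolute values of all slopes for the $h_i$ at vertices of the tour.
- Take $\Gamma$ so large that all the linear forms $\Gamma\varphi+M_i$ and $\Gamma\varphi+\pi M_i+\pi'M_{i'}$ have positive coefficients. Here $(\pi,\pi')$ ranges over the finitely many pairs given by (1) for two forms $h_i,h_{i'}$ on an edge of the tour.
- Take $\eta$ so small that the $\eta$-terms of $G_2$ and $G_3$ are less than $\varepsilon/2$ in absolute value on the pyramid with apex $(z,\lambda)=(0,0)$ over the inner polytope at $\lambda=1$.
- Take $K$ sufficiently large for what follows.

Call the set $z=0$, $s=0$ the *floor*. On the floor $H_i=h_i+\varepsilon\alpha$. The largest of $G_1,G_2,G_3$ there is $G_1=h_0+3\varepsilon$ when $\alpha=0$, and $G_3=h_0$ when $\alpha=1$. Slopes on the floor are found by substituting $\lambda=s-\Gamma\varphi(z)$.

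The path starts on the floor at $v_0$, with $\alpha=0$ and $\theta$ as small as possible. It is made up of five kinds of motion. At every vertex described below, the vanishing variables form a coordinate system.

(a) *At a tour vertex that is not a halt.* Here $\theta=H_i$, where $h_i$ leads. The slopes of $Y_i$ and of the $z_j$ are positive, and $K^2s$ has the negligible slope $-1/K$. If $\alpha=1$, then $\varepsilon^2(1-\alpha)$ enters with slope $-1/\varepsilon$, and $\alpha$ falls to $0$. When $\alpha=0$, the variable prescribed by the tour enters, by (T2).

(b) *Along an edge of the tour.* The maximum of the forms is convex along the edge, and its last piece decreases by (T3). Hence every piece decreases, and (1) applies at every breakpoint. Only the case $G=H_i$ needs attention.

In that case $G'$ is $G_1$ or some $H_{i'}$. Indeed, an edge is traversed with $\alpha=1$ only on leaving a halt, and then $G_3$ gives the first piece and cannot recur. The slopes of the $z_j$ are thus the coefficients of $K(\Gamma\varphi+\pi M_i+\pi'M_{i'})$, with $i'=0$ for $G_1$, and they are positive. So $Y_i$ is the only variable of negative slope in the first two classes, and it enters. The whole edge is therefore traversed on the floor. By (a) and (T4), each halt is reached with $\alpha=0$.

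(c) *Ascent at a halt.* Now $\theta=G_1$. The $z_j$ have positive slopes, and $K^2s$ enters with slope $-K-1/K$. Thus $\lambda$ increases while $z=0$. All $H_i$ remain below $h_0$, and $G_3$ remains below $G_2$. The form $G_2$ decreases because $\rho(0,1)<1$, but stays above $h_0$. After one breakpoint, from $G_1$ to $G_2$, the path reaches $\lambda=1$.

(d) *In the facet $\lambda=1$.* Here $s\ge1$. The variables $K^2s$ and $\theta-G_1$ are therefore positive on any fixed bounded set once $K$ is large, and we may disregard them. As $K\to\infty$, the form $Y_i$ tends coefficientwise to $\beta_i(\lambda-M_i(z))$, and the remaining variables do not depend on $K$. Consider first the limiting system, whose second class restricts at $\lambda=1$ to the variables of the inner system.

With $\theta=G_2$, the ranked path follows the inner simplex path for the return form from $0$ to $z^0$. At $z^0$ the slopes in the first two classes are positive, and $1-\lambda$ has slope $\eta$. Hence $\varepsilon^2\alpha$ enters, with slope $-4/\varepsilon$. After a breakpoint from $G_2$ to $G_3$, the path reaches $\alpha=1$.

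The $\eta$-term of $G_3$ is $\eta(\lambda+(\Gamma+1)\varphi(z))$. So the path now follows all $L(m,d)$ steps of the given inner path from $z^0$ to $0$. There $1-\lambda$ enters, with slope $-\eta$.

All these vertices are regular, and all these choices rest on strict inequalities, including the signs in the earlier classes. The same pivots therefore occur for all large $K$.

(e) *Descent.* With $z=0$, $\alpha=1$ and $\theta=G_3=h_0+\eta\lambda$, all the other forms are below $h_0$, so $\lambda$ falls to $0$ in one step. Back on the floor, $\theta-G_3$, the $z_j$, $K^2s$ and $\varepsilon^2(1-\alpha)$ all have positive slopes. By (T2) the tour resumes.

Each halt contributes at least $L(m,d)$ steps in (d). ∎

We next need a tour with many halts and few forms. Fix $p\ge2$ and $k\ge1$, and put $\nu=p+2k$. Let $t_1=T$ and $t_{b+1}=t_b^{10p}$. Let $Q$ be the set of nonnegative $x\in\mathbb R^\nu$ such that
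$$\sum_{b=1}^{\nu}(-1)^{p-b}\,t_b^{\,j}\,x_b=\begin{cases}0&(0\le j\le p-2),\\ 1&(j=p-1).\end{cases}\tag{2}$$

All congruences below are modulo $2$. A set $B=\{b_1<\dots<b_p\}\subset\{1,\dots,\nu\}$ is *admissible* if $b_l\equiv l$ for all $l$. This is a form of Gale's evenness condition [4]. By Lagrange interpolation and the nonsingularity of Vandermonde matrices, each admissible $B$ gives a regular vertex of $Q$, which we identify with $B$:
$$x_b=\prod_{c\in B\setminus\{b\}}|t_b-t_c|^{-1}\quad(b\in B),\qquad x_b=0\quad(b\notin B).\tag{3}$$
Call $B$ *$i$-packed* if $b_1,\dots,b_i$ are consecutive integers. Define
$$\psi=\sum_b \frac{x_b}{t_b},\qquad g_1=3\psi,\qquad g_i=\sum_{b\equiv i-1}t_b^{\,i-3/2}x_b\quad(2\le i\le p).$$

**LEMMA 4.** *There are linear forms $f_2,\dots,f_p$, depending on $T$, such that the following hold at every admissible $B$ as $T\to\infty$.*

(A) *$g_{i-1}=o(g_i)$ for $2\le i\le p$.*

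(B) *Let $i\ge2$. If $b_i>b_{i-1}+1$, then $f_i/g_i\to+\infty$. If $B$ is $i$-packed, then $f_i=o(\psi)$.*

(C) *Suppose that $B$ is $i$-packed and that replacing $b_i$ by $b_i+2$ gives an admissible $B'$. Then $\psi(B')=o(\psi(B))$, and $f_i(B')=o(\psi(B))$ if $i\ge2$. For large $T$, every nonbasic $x_e$ with $e<b_i+2$ has positive slope for $\psi$ at $B$.*

(D) *Suppose that $j<i$, that $b_l=l$ for $l<j$, and that $b_j>j$. For large $T$, replacing $b_j$ by $j$ decreases $g_i$.*

*Proof.* Put $\Pi_l=\prod_{j>l}t_{b_j}^{-1}$. By (3), $x_{b_l}\sim t_{b_l}^{1-l}\Pi_l$. The successive terms of $\psi$ have ratios asymptotic to $(t_{b_l}/t_{b_{l+1}})^l$, so $\psi\sim\Pi_0$.

Fix $i\ge2$ and write $y_l=t_{b_l}^{\,i-3/2}x_{b_l}$. Then
$$y_l\sim t_{b_l}^{\,i-l-1/2}\,\Pi_l,\qquad y_{l+1}/y_l\sim(t_{b_{l+1}}/t_{b_l})^{\,i-l-1/2}.$$
The orders of magnitude thus increase up to $l=i$ and then decrease. Moreover, if $i<p$, then $y_{i+1}/y_{i-1}=O(t_{b_i}t_{b_{i+1}}^{-1/2})\to0$. Hence
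$$y_l=o(y_{i-1})\quad(l\ne i-1,i),\qquad g_i\sim y_{i-1}\sim t_{b_{i-1}}^{1/2}\Pi_{i-1},\qquad y_i\sim t_{b_i}^{1/2}\Pi_{i-1}.\tag{4}$$
This proves (A).

Set
$$f_i=\sum_{b\equiv i,\ b\ge i}\gamma_b\,t_b^{\,i-3/2}x_b-g_i,$$
where the $\gamma_b$ (which depend on $i$) are determined in increasing order of $b$. The condition fixing $\gamma_b$ is that $f_i$ vanish at the vector given by (3) for the $i$-element set $\{b-i+1,\dots,b\}$. Estimate (4) applies to this set, with $i$ in place of $p$. If the earlier $\gamma$'s are bounded, the condition reads $\gamma_by_i=(1+o(1))y_{i-1}$. By induction, $\gamma_b\sim(t_{b-1}/t_b)^{1/2}$.

At any admissible $B$ we now have $f_i=\gamma_{b_i}y_i-(1+o(1))y_{i-1}$. Consequently
$$f_i\sim t_{b_i-1}^{1/2}\,\Pi_{i-1}\qquad\text{if } b_i>b_{i-1}+1,\tag{5}$$
which proves the first half of (B).

Suppose $B$ is $i$-packed. If $i=p$, then $f_i=0$. Otherwise $x_{b_1},\dots,x_{b_i}$ are the coordinates used to define $\gamma_{b_i}$, multiplied by factors $\Pi_i(1+O(t_{b_i}/t_{b_{i+1}}))$. The main terms cancel, leaving
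$$f_i=O(y_i\,t_{b_i}/t_{b_{i+1}})+O(y_{i+1})=O(t_{b_{i+1}}^{-1/2}\,\Pi_i).$$
This is $o(\psi)$ because $\Pi_0\ge t_{b_i}^{-p}\Pi_i$. Thus (B) holds.

The first estimate in (C) follows from $\psi\sim\Pi_0$. For the second, (5) gives $f_i(B')\sim t_{b_i+1}^{1/2}t_{b_i+2}^{-1}\Pi_i$, which is $o(\psi(B))$ in the same way.

A nonbasic index $e<b_i+2$ satisfies $e<b_1$ or $e=b_i+1$. If $e<b_1$ is odd, it can replace $b_1$. If $e=b_i+1$ and $i<p$, it can replace $b_{i+1}$. In either case the resulting adjacent vertex has a larger value of $\psi$. In the remaining cases the elements of $B\cup\{e\}$ alternate in parity. Formula (3), applied to that set, then gives a nonnegative solution of the homogeneous form of (2). This is the direction in which $x_e$ enters, and $\psi$ increases along it. This proves (C).

In (D), each $x_{b_l}$ with $l>j$ is multiplied by $1-(t_{b_j}-t_j)/(t_{b_l}-t_j)<1$. The new terms of $g_i$ with $l\le j$ total $O(t_j^{\,p}\Pi_j)$. If $j=i-1$, the old term $y_j\sim t_{b_j}^{1/2}\Pi_j$ disappears. If $j<i-1$, the term $y_{i-1}$ falls by an amount asymptotic to
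$$t_{b_{i-1}}^{1/2}\,t_{b_j}\,\Pi_{i-2}\ \ge\ t_{b_j}^{1/2}\,\Pi_j .$$
In both cases the loss exceeds the gain. ∎

**LEMMA 5.** *For $p\ge2$, $k\ge1$ and $r=\lceil\log_2p\rceil$, there is a tour of type $(p+r+1,\ 2k+r+2)$ with fewer than $5p$ forms and with $\binom{p-1+k}{k}$ halts.*

*Proof.* Fix $T$ large. Let the *register* $R$ be the product of the cube $[0,1]^r$ and a triangle. Its variables are the cube coordinates, their complements to $1$, and the three barycentric coordinates. Choose a path through $p$ distinct vertices of the cube. Write $(i,a)$ for the vertex of $R$ formed from the $i$th of these and the $a$th vertex of the triangle. The polyhedron of the tour is $Q\times R$, which has the stated type.

*The itinerary.* Start at $B=\{1,\dots,p\}$ with the register at $(1,3)$, and proceed as follows.

- At $(i,1)$, if $i<p$ and $B$ is $(i+1)$-packed, move to $(i+1,1)$. Otherwise replace $b_i$ by $b_i+2$, stopping instead if $b_i=\nu$. After the replacement, move to $(i,2)$ if $i\ge2$, and repeat this instruction if $i=1$.
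- At $(i,2)$, move to $(i,3)$.
- At $(i,3)$, replace $b_j$ by $j$ for $j=1,\dots,i-1$ in turn, omitting those for which $b_j=j$ already. Then move to $(i-1,3)$, or to $(1,1)$ if $i=1$.

Each step joins adjacent regular vertices, and $B$ is $i$-packed on arrival at $(i,1)$. The procedure raises the first element of $B$ that can be raised and returns the earlier ones to their least values. It therefore enumerates the admissible sets in colexicographic order. The register is at $(1,3)$ once for each admissible set with $b_1=1$, and there are $\binom{p-1+k}{k}$ of these.

*The forms.* Each form is built from a linear form in $x$ (its core), a vertex of $R$ (its home), a face of $R$ containing the home (its range), and possibly a neighbor of the home outside the range (its target).

| Form | Indices | Core | Home | Other vertices of the range | Target |
|---|---|---|---|---|---|
| $A_i$ | $i<p$ | $(1+\frac1i)\psi$ | $(i,1)$ | $(i-1,1)$ | $(i+1,1)$ |
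| $A_i'$ | all $i$ | $(1+\frac1i)\psi+\delta(f_{i+1}-\psi)$ | $(i,1)$ | $(i-1,1)$ | none |
| $F_i$ | $i\ge2$ | $\frac12\psi+f_i$ | $(i,1)$ | none | $(i,2)$ |
| $F_i'$ | $i\ge2$ | $\frac14\psi+\frac12f_i$ | $(i,2)$ | $(i,1)$ | $(i,3)$ |
| $D_i$ | all $i$ | $g_i$ | $(i,3)$ | $(i,2),(i+1,2),(i+1,3)$ | $(i-1,3)$ |

Here $1\le i\le p$ and $f_{p+1}=\psi$. The symbol $(0,1)$ means $(1,3)$, the symbol $(0,3)$ means $(1,1)$, and vertices with first entry $p+1$ are omitted. There are $5p-3$ forms, and $h_0$ will be $D_1$.

For a face $X$ of $R$, let $\sigma_X$ be the sum of the register variables vanishing on $X$. Let $\tau$ be the variable that enters on passing from the home to the target, with $\tau=0$ if there is no target. Since $R$ is simple, $\tau$ vanishes on the range. The form is
$$\text{core}+\delta\,\sigma_{\text{home}}-K\sigma_{\text{range}}-\Lambda^{2(\nu+1-w)+1}\,\tau,\tag{6}$$
where $w=i$ for $D_i$ and $w=1$ otherwise. As variables on $Q$ we take $x_b/\Lambda^{2(\nu+1-b)}$.

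Choose first $\delta>0$ small, then $K$ large, then $\Lambda$ large. At a vertex of the tour, a form is negative if the register is outside its range. Otherwise it differs from its core by $O(\delta)$, and it equals the core at its home.

*Condition (T1).* At $(i,1)$ the possible contenders are $A_i,A_i',A_{i+1},A_{i+1}',F_i,F_i'$. If $B$ is $i$-packed, Lemma 4(B) and the inequalities $1+\frac1i>1+\frac1{i+1}>\frac12$ leave only $A_i$ and $A_i'$. For $i<p$ their difference is $A_i'-A_i=\delta(f_{i+1}-\psi)$. By (A) and (B), $A_i$ leads if $B$ is $(i+1)$-packed, and $A_i'$ leads otherwise. For $i=p$ only $A_p'$ remains.

The one other situation at $(i,1)$ is that $i\ge2$ and $b_i$ has just been raised. Then $f_i/\psi\to+\infty$, so $F_i$ leads.

At $(i,2)$ the contenders are $F_i',D_i,D_{i-1}$. Since $b_i$ has just been raised, $F_i'$ leads by (A) and (B). At $(i,3)$ with $i\ge2$ the contenders are $D_i,D_{i-1}$, and $D_i$ leads by (A). At $(1,3)$ they are $D_1,A_1,A_1'$, and $D_1$ leads because $3>2$.

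In particular the halts are the visits to $(1,3)$, and (T4) holds.

*Condition (T2).* The leading form is always at its home. The rescaling multiplies the slope of $x_b$ by $\Lambda^{2(\nu+1-b)}$. The register variables other than $\tau$ have slopes independent of $\Lambda$. Hence $\tau$ is steepest for $A_i$, $F_i$ and $F_i'$, as the itinerary requires.

For $A_i'$ with $\delta$ small, (C) shows that $b_i+2$ is the least index of negative slope. The corresponding variable is therefore steepest.

For $D_i$, let $j$ be the least nonbasic index. If $j<i$, its slope is negative by (D), and its power of $\Lambda$ exceeds all the others, so it is steepest. If $j\ge i$, the power of $\Lambda$ in (6) is the largest and $\tau$ is steepest. Both choices agree with the itinerary.

*Condition (T3).* When the register moves, it passes to the home of the new leading form from another vertex of that form's range. The form decreases because of the term $\delta\sigma_{\text{home}}$.

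When $b_1$ is raised, the new leading form is $A_1$ or $A_1'$, and it decreases by (C) for small $\delta$. When $b_i$ is raised with $i\ge2$, the new leading form is $F_i$. By (B) and (C) it falls from $(\frac12+o(1))\psi(B)$ to $o(\psi(B))$. The remaining steps are covered by (D). ∎

Lemmas 3 and 5 together give
$$L(m+p+r+6,\ d+2k+r+5)\ \ge\ \binom{p-1+k}{k}L(m,d)\qquad(m\ge5p).\tag{7}$$

When $m$ or $d$ is very small, the additive terms in (7) are too costly, and we use two simpler constructions. Part (b) below is the product of polygons of [7] and [2], proved here for completeness.

**LEMMA 6.** *For positive integers $q$ and $k$,*

(a) $L(q,2qk)\ge k^q$;

(b) $L(2qk,2q)\ge k^q$.

*Proof.* (a) Take variables $x_{l,j}$, with *level* $1\le l\le q$ and *index* $0\le j\le2k$, subject to
$$\sum_jx_{l,j}=l+\sum_j(-1)^jx_{l+1,j}\qquad(1\le l\le q),$$
where $x_{q+1,j}=0$. The polyhedron is bounded, by descending induction on $l$. Let $\varphi=-\sum_{l,j}jW^lx_{l,j}$ with $W$ large. Put each variable in its own class, ordering first by level and then by index.

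Suppose each level has one basic variable, of even index. This gives a regular vertex at which the basic variable of level $l$ is at least $l$. If that variable has index $j$, then $x_{l,j'}$ has slope $(j-j')W^l+O(W^{l-1})$. Let $l$ be the first level with $j<2k$. If $l=1$, the next two pivots raise its index to $j+2$. If $l\ge2$, the next three pivots are as follows, the slopes at levels below $l-1$ remaining positive throughout.

First, $x_{l,j+1}$ enters. The variable $x_{l-1,2k}$ reaches zero when $x_{l,j+1}-x_{l,j}=l-1$. The other basic variables are still positive then, since $x_{l,j}+x_{l,j+1}\ge l$.

Second, the variables of level $l-1$ now have slopes $\frac12W^l+O(W^{l-1})$, while a variable of level $l$ displaces the basic one of the same parity. So $x_{l,j+2}$ enters and replaces $x_{l,j}$.

Third, the slopes at level $l-1$ have become $-\frac12W^l+O(W^{l-1})$. So $x_{l-1,0}$ enters, and $x_{l,j+1}$ leaves.

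Level $l$ has thus advanced by $2$, and level $l-1$ has returned to index $0$. Let $\ell_l$ be the number of pivots needed to bring the first $l$ levels to index $2k$, when level $l$ starts at $0$ and the lower levels start at $2k$. Then $\ell_1=2k$ and $\ell_l=k(3+\ell_{l-1})$, so $\ell_q\ge k^q$.

(b) Take a polygon whose successive vertices $w_1,\dots,w_{2k+1}$ have decreasing values of an affine form $\chi$. Number its variables $e_0,\dots,e_{2k}$ so that, for $j\le2k$, the variables $e_{j-1}$ and $e_j$ vanish at $w_j$. Then
$$\chi=\chi(w_j)+\pi_je_{j-1}+\pi_j'e_j,\qquad \pi_j<0,\quad\pi_j'\ne0 .$$
Ranking the variables by index shows that $L(2k-1,2)\ge2k$.

Now take a system and path as in Lemma 1, with objective $\varphi$ and a return form $\rho$ for the initial vertex. Define affine forms $u_0=0,u_1,\dots,u_{2k}$ on its flat by requiring that $\pi_ju_{j-1}+\pi_j'u_j$ equal $\varphi$ for odd $j$ and $\rho$ for even $j$. On the product flat use the objective $\chi$. Let the old variables be the first class, followed singly by the variables $e_j-\eta u_j$.

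For small $\eta>0$ the polytope is combinatorially the product. The ranked path follows the given path over each $w_j$ with odd $j<2k$, and returns to the start of that path over each $w_j$ with even $j$. Thus $L(m+2k-1,d+2)\ge kL(m,d)$, and (b) follows by induction and monotonicity. ∎

From now on put $n=m+d$, $\mu=\min(m,d)$ and
$$E(m,d)=\min\{\mu,\ \log(2\mu)\,\log n\,\log(n/\mu)\}.$$

**THEOREM 1.** *There is an absolute constant $C$ such that, for all $m\ge1$ and $d\ge2$,*
$$e^{-C\,E(m,d)}\,U(m,d)\ \le\ L(m,d)\ <\ U(m,d).$$
*The length $L(m,d)$ is attained by a simplex path on a simple $d$-polytope with exactly $n$ facets.*

*Proof.* By Lemma 1 only the lower bound remains. Let $q=\lfloor d/2\rfloor$, so that $U\le2\binom{m+q}{m}$.

If $m\le d$, then $U\le2(2ed/m)^m$, while Lemmas 1 and 6(a) give
$$L\ge\max(1,\lfloor d/2m\rfloor)^m\ge(d/4m)^m .$$
If $d\le m$, then $U\le2(2em/q)^q$, while Lemma 6(b) similarly gives $L\ge(m/4q)^q$. In both cases
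$$U/L\le2(8e)^\mu.\tag{8}$$

For the other estimate we iterate (7). Put $\omega=\lceil\log_2n\rceil+8$ and
$$\lambda_j=(6/7)^j,\qquad \sigma_j=\frac{\lambda_j}7-\frac\omega\mu,\qquad m_j=\lfloor\lambda_jm\rfloor,\qquad d_j=\lfloor\lambda_jd\rfloor .$$
Let $J$ be the least $j\ge0$ with $\sigma_j<2/\mu$. Then $J=O(\log2\mu)$, $\lambda_J<7(\omega+2)/\mu$, $m_J\ge1$ and $d_J\ge2$.

For $j<J$ the integers $a_j=\lfloor\sigma_jm\rfloor$ and $k_j=\lfloor\sigma_jd/2\rfloor$ are positive, and
$$m_j-m_{j+1}\ge a_j+\omega-1,\qquad d_j-d_{j+1}\ge2k_j+\omega-1,\qquad m_{j+1}\ge5(a_j+1).$$
Apply (7) with $p=a_j+1$ and $k=k_j$. By monotonicity,
$$L(m,d)\ \ge\ \prod_{j<J}\binom{a_j+k_j}{k_j}.$$

The function $I(a,k)=(a+k)\log(a+k)-a\log a-k\log k$ is homogeneous of degree one and nondecreasing in each argument. For nonnegative integers it satisfies the standard bounds
$$I(a,k)-\log(a+k+1)\le\log\binom{a+k}{k}\le I(a,k).$$
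We have $a_j\ge(\sigma_j-2/\mu)m$ and $k_j\ge(\sigma_j-2/\mu)d/2$, and
$$\sum_{j<J}\Bigl(\sigma_j-\frac2\mu\Bigr)=1-\lambda_J-\frac{J(\omega+2)}\mu\ \ge\ 1-\frac{(J+7)(\omega+2)}{\mu}.$$
Since $\log U\le I(m,d/2)+\log2$, it follows that
$$\log\frac UL\ \le\ \frac{(J+7)(\omega+2)}{\mu}\,I(m,d/2)+J\log(n+1)+\log2 .$$
Finally, $I(m,d/2)\le I(m,d)\le\mu\log(en/\mu)$ and $n/\mu\ge2$. The right side is therefore $O(\log(2\mu)\log n\log(n/\mu))$. Together with (8), this proves the theorem. ∎

## III. PASSAGE TO STANDARD FORM

We now express the result in the customary terms, writing $U=U(m,n-m)$ and $E=E(m,n-m)$.

**THEOREM 2.** *For $0<m\le n-2$ there is a linear programming problem in standard form, with integer data, having the following properties:*

(a) *it has $m$ equality constraints and $n$ nonnegative variables;*

(b) *it is nondegenerate, and its feasible region is a simple $(n-m)$-polytope with $n$ facets;*

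(c) *distinct vertices have distinct objective values, and Dantzig's rule never meets a tie;*

(d) *from a suitable feasible vertex, Dantzig's rule takes at least $e^{-CE}U$ iterations;*

(e) *from a feasible vertex chosen uniformly at random, its expected number of iterations is at least $\frac12e^{-2CE}U$.*

*Proof.* Take the generic system supplied by Lemma 1 and Theorem 1, and perturb it slightly to make its coefficients rational. Sending each point to the list of values of the $n$ variables embeds the flat in $\mathbb R^n$. The image is defined by $m$ independent equations, and the polytope becomes its nonnegative part.

The slopes for $\varphi$ are exactly the reduced costs, so simplex paths are the paths of Dantzig's rule. Clearing denominators in the equations and in the objective does not alter them. This gives (a)–(d).

If the path in (d) has length $\ell$, its vertices require $0,1,\dots,\ell$ iterations. There are at most $U$ vertices in all, so the mean is at least $\ell^2/(2U)$. This gives (e). ∎

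Solving the equations for the initial basic variables turns the problem into one with $m$ inequalities in $n-m$ nonnegative variables and positive right-hand sides. The path in (d) then starts at the slack basis.

**COROLLARY.** *For $0<m\le n-2$, let $S(m,n)$ be the maximum number of iterations of Dantzig's rule on a nondegenerate problem with bounded feasible region, $m$ independent equations and $n$ nonnegative variables. Then, as $n\to\infty$:*

(i) *$\log S(m,n)=\bigl(1-O(1/\log n)\bigr)\log U$, uniformly in $m$;*

(ii) *$S(m,2m)=(3\sqrt3/2)^{\,m-O(\log^2m)}$;*

(iii) *$\max_mS(m,n)=\bigl(\tfrac{1+\sqrt5}{2}\bigr)^{\,n-O(\log^2n)}$;*

(iv) *for each fixed $m$, $S(m,n)$ lies between two positive multiples of $n^m$.*

*Proof.* We have $e^{-CE}U\le S<U$. From $U\ge\binom{m+\lfloor d/2\rfloor}{m}$ we obtain $\log U\ge c\,\mu\log(n/\mu)$ for an absolute $c>0$. Use the first term in the definition of $E$ when $\mu\le\sqrt n$, and the second otherwise. This gives $E/\log U=O(1/\log n)$, which proves (i).

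When $m$ and $d$ are comparable, $E=O(\log^2n)$. For $n=2m$, Stirling's formula shows that $U$ is of order $(3\sqrt3/2)^m/\sqrt m$, whence (ii).

For every $m$ we have $U\le2\sum_q\binom{n-q}{q}$, which is twice the $(n+1)$st Fibonacci number. By Stirling's formula, $U$ is within a polynomial factor of this for $m=\lfloor n/\sqrt5\rfloor$. This gives (iii).

For fixed $m$, the number $U$ is of order $n^m$ and $E\le m$, whence (iv). ∎

## IV. COMMENTS

Klee [6] observed that his conjecture would make Dantzig's rule, in the worst case, as slow as any rule that improves the objective at each step. Although the conjecture failed, Theorem 1 recovers this consequence up to the factor $e^{CE}$. On bounded nondegenerate problems of a given size, no rule that moves along improving edges has a worst case exceeding that of Dantzig's rule by more than this factor.

\* \* \* \* \* \* \* \* \* \* \*

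Repeating a smaller problem inside a larger one, and imposing priorities by rescaling, are ideas of Klee and Minty [7], developed in [2]. Making the simplex algorithm carry out a computation, as in Lemma 5, is a theme of [1] and [3]. The alternation of even and odd variables in Lemma 6(a) was suggested by the long monotone paths for two equations in [5]. What takes the present construction beyond deformed products is the double use of the constraints $Y_i$ in Lemma 3, together with a tour that needs only $O(p)$ forms.

\* \* \* \* \* \* \* \* \* \* \*

Lemmas 3 and 5 use the magnitudes of the reduced costs as well as their signs, so Theorem 1 is not asserted for other pivot rules. The coefficients are very large, and no bound is claimed in terms of the number of digits in the data.

The factor $e^{-CE}$ cannot simply be removed, for $L(3,6)<U(3,6)-1$ by [10]. We do not know whether $U/L$ is bounded by a polynomial in $n$, or even by a constant.
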